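# THE LIMIT SETS OF NEWTON TRUST REGION ALGORITHMS FOR OPTIMIZATION WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected proof of active set identification in [Conn, Gould, and Toint, *SIAM J. Numer. Anal.*, 26 (1989), pp. 764–767] asserts that each connected component of the set of limit points is isolated. We ask which limit sets can occur when the algorithm uses exact Hessians, exact subproblem solutions, and a large initial radius. For every $d$, one polynomial in $2d+8$ variables, satisfying the Polyak–Łojasiewicz inequality on a box, produces every nonempty compact subset of a $d$-dimensional cube from a suitable starting point. All steps are Newton steps with positive definite Hessians, and none is rejected. At least $2d+1$ variables are needed for this. The limit sets of such Newton runs are characterized for $C^\infty$ and for convex $C^\infty$ objectives. A polynomial in two variables produces Cantor sets from a set of starting points of positive measure. The assertion is therefore false, although the identification theorem remains true.

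**Key words.** trust regions, Newton's method, limit points, nonisolated minimizers

**AMS(MOS) subject classifications.** primary 65K05; secondary 90C30, 37N40

This note concerns the set $L$ of limit points of the algorithm of [1] for minimizing $f$ over a compact box $\Omega$. We keep the notation of [1] and of its correction [2]. Thus $I(x)$ is the set of bounds active at $x$, $m_k$ is the quadratic model with Hessian $B_k$, $s_k$ is the step, and $\rho_k$ is the ratio of achieved to predicted reduction. The Cauchy point $x_k^C$ is the first local minimizer of $m_k$ on the projected gradient path in the trust region. If $\rho_k\ge\eta$, where $\eta\in(0,1)$ is fixed, the step is accepted and the radius is not reduced.

Assumptions (AS.1)–(AS.7) of [1] ask for a compact level set with nonempty interior, a $C^2$ objective, well-behaved scaling matrices, growth conditions that hold for bounded $B_k$, and strict complementarity at the limit points. Suppose that they hold and that

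$$I(x_k^C)\subseteq I(x_k+s_k). \tag{1}$$

Then every point of $L$ is critical [1, Thm. 11], and $I(x_k)=I(x_*)$ for all $x_*\in L$ and all large $k$ [2, Thm. 14].

## 1. The question.

Theorem 14 does not assume that the iterates converge. Its proof in [2] begins by selecting a connected component $X_*$ of $L$ and asserting that $X_*$ lies at a distance $\psi>0$ from the rest of $L$. This would fail for a Cantor set. Does the algorithm exclude such sets? More generally, what can $L$ be?

We first note that Theorem 14 does not depend on the answer. Criticality and strict complementarity make $I(\cdot)$ locally constant on $L$. Hence $\{x\in L: I(x)=I(x_*)\}$ is compact, consists of critical points with the same active bounds, and lies at a positive distance from the rest of $L$. These are the only properties of $X_*$ used in [2], so this set may replace it. The eventual monotonicity of $I(x_k)$ needs no components either. For large $k$, a bound active at $x_k$ is strictly active at a nearby point of $L$, hence active at $x_k^C$, and (1) applies. Separation according to active sets is also used in [9].

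We answer the question for runs that are as well behaved as possible.

DEFINITION. Let $G$ be the relative interior of a face of $\Omega$, possibly of $\Omega$ itself. A sequence of noncritical points $x_k\in G$ is a *Newton run* if, with $B_k=\nabla^2f(x_k)$ and no trust region constraint,

* $B_k$ is positive definite along $G$, and $x_{k+1}$ is the unique minimizer of $m_k$ over $\Omega$;
* $x_k^C\in G$ and $\rho_k\ge\eta$ for all $k$;
* every limit point is a strictly complementary global minimizer of $f$ on $\Omega$.

The unscaled algorithm with exact Hessians, exact subproblem solutions, and a large initial radius generates such a run from its first point. All hypotheses of Theorem 14 then hold. To verify that $x_k^C\in G$, we will use the following consequence of the Cauchy–Schwarz inequality. If $H$ is positive definite and $Hs=-g$, the unconstrained Cauchy step has length

$$\|g\|^3/g^THg\le -g^Ts/\|g\|. \tag{2}$$

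Earlier work asks whether $L$ is a single point. Absil, Mahony, and Andrews [3] prove that it is for analytic $f$ under a strong descent condition, and show that smoothness does not suffice; see [5] for a recent result of this type for another method. Under the Polyak–Łojasiewicz inequality, Rebjock and Boumal [16] prove fast local convergence when the subproblem is solved by truncated conjugate gradients. They also observe [15] that Newton steps and exact trust region steps can be long near nonisolated minimizers. The form of the objective in §4 comes from their example. Dai [11] and Mascarenhas [12] construct runs of line search methods that approach finite cycles. Bolte and Pauwels [7] construct convex functions of any finite order of smoothness whose Newton flow does not converge.

We know of no earlier description of the possible limit sets. Theorems 1 and 4 below have analogues for arbitrary continuous maps of an interval, in [14] and [4], respectively. Period doubling, which we use in §4, was observed for Newton's root-finding method in [10], along orbits that stay away from the roots.

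## 2. A polynomial with arbitrary limit sets.

THEOREM 1. *Let $d\ge1$ and write $x=(\xi,\zeta)\in\mathbb R^d\times\mathbb R^{d+8}$. There are a polynomial $f$ and a $\delta>0$ such that*

$$\tfrac14\|\zeta\|^2\le f(x)\le\|\nabla f(x)\|^2\quad\text{on }\ \Omega=[-2,2]^d\times[-\delta,\delta]^{d+8}, \tag{3}$$

*and such that, for every nonempty compact $K\subseteq[-1,1]^d$, some Newton run in the interior of $\Omega$ has $L=K\times\{0\}$. Along this run, $\rho_k\to1$ and $\|\zeta_{k+1}\|=O(\|\zeta_k\|^8)$.*

Eight components of $\zeta$ will serve as a clock. The other $d$ hold a scaled vector $a_k$, which is copied into $\xi$ at the times $2,4,8,\dots$. We describe this mechanism first. Let

$$\theta_k=\cos\Big(2^k\pi\sum_{j\ge1}2^{-2^j-1}\Big),\qquad \varepsilon_k=2^{-k},\qquad \sigma_k=\frac{\varepsilon_k}{\varepsilon_k+\theta_k^2}, \tag{4}$$

so that $\theta_{k+1}=2\theta_k^2-1$. Modulo $\pi$, the angle in (4) lies in $(\pi/2,\pi/2+2^{-k}\pi]$ if $k\in\{2,4,8,\dots\}$, and in $(0,\pi/3]$ otherwise. Hence $\theta_k\ne0$ and

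$$1-\sigma_k\le\pi^22^{-k}\ \text{ if }k\in\{2,4,8,\dots\},\qquad \sigma_k\le4\cdot2^{-k}\ \text{ otherwise}. \tag{5}$$

Below, squaring a vector and adding a scalar to it are done componentwise.

LEMMA 2. *Let $\kappa_k\ge0$ tend to zero, and let $K\subseteq[-1,1]^d$ be nonempty and compact. For $\xi_0=0$ and a suitable $a_0$, the solution of*

$$\xi_{k+1}=(1-\sigma_k)\xi_k+\sigma_ka_k,\qquad a_{k+1}=(1+\kappa_k)(2a_k^2-1)+\kappa_k\sigma_k\xi_k \tag{6}$$

*stays in $[-1,1]^{2d}$, and the limit set of $\{\xi_k\}$ is $K$.*

*Proof.* Choose a sequence $p_j\in K$ whose limit set is $K$. It suffices to keep the solution in the cube and to arrange that $a_{2^j}-p_j\to0$. Indeed, (5) then gives $\|\xi_k-a_{2^j}\|=O(2^{-2^j})$ for $2^j<k\le2^{j+1}$. The components of (6) are independent, so we may take $d=1$.

Choose $\beta$ whose binary digits in positions $2^j+1,\dots,2^{j+1}$ are the first $2^j$ digits of $\arccos(p_j)/2\pi$. Then $b_k=\cos(2^{k+1}\pi\beta)$ satisfies $b_{k+1}=2b_k^2-1$ and $b_{2^j}-p_j\to0$. Let $H_k$ be one of the halves $[-1,0]$, $[0,1]$ that contains $b_k$.

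Regard $a_k$ and $\xi_k$ as continuous functions of $a_0$. We construct nested compact intervals $A_k$ such that $a_k$ maps $A_k$ onto $H_k$, starting from $A_0=H_0$. On $A_k$ we have $|\xi_k|\le1$. Therefore $a_{k+1}\le-1$ where $a_k=0$, and $a_{k+1}\ge1$ where $|a_k|=1$. By continuity, $a_{k+1}$ maps some compact subinterval $A_{k+1}$ onto $H_{k+1}$.

Take $a_0\in\bigcap_kA_k$, and let $(a,b)$ be a limit point of $(a_k,b_k)$. Since $\kappa_k\to0$, the orbits of $a$ and $b$ under $u\mapsto2u^2-1$ lie in a common half at every time. On each half, this map doubles distances measured in the variable $\arccos u$. Hence $a=b$, and so $a_k-b_k\to0$. □

*Proof of Theorem 1.* Write $\zeta=(w,y,z)\in\mathbb R^d\times\mathbb R^4\times\mathbb R^4$ and $y=(t,\tau,v_1,v_2)$. Put $\theta=v_1/t$ and $\varepsilon=v_2/t$, and define

$$\begin{gathered}r(y)=t^2-\tau,\qquad \Lambda(y)=t^6\theta^2(\varepsilon+\theta^2)=t^2v_1^2(tv_2+v_1^2),\\ Y(y)=\Lambda\cdot(1,\ t^2\Lambda,\ 2\theta^2-1,\ \varepsilon/2).\end{gathered} \tag{7}$$

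The map $Y$ is polynomial, and its monomials have degree at least six. Each of $1/t$, $\sigma=\varepsilon/(\varepsilon+\theta^2)$, and $\omega=-r/t^2$ is a polynomial divided by $\Lambda$.

Consider the manifold $\mathcal M=\{r(y)=0,\ z=0,\ \Lambda(y)\ne0\}$, with coordinates $\xi,w,t,v_1,v_2$. Functions defined only on $\mathcal M$ are extended so as to be independent of $\tau$ and $z$. For an integer $M$ to be chosen later, we prescribe at $x\in\mathcal M$ the step $s=x^+-x$, where

$$\begin{gathered}\xi^+=(1-\sigma)\xi+\sigma t^{-M}w,\qquad y^+=0,\qquad z^+=t^2Y,\\ w^+=\Lambda^M\big[(1+t^M)(2w^2-t^{2M})+t^{3M}\sigma\xi\big].\end{gathered} \tag{8}$$

For a function $h$, let $\mathcal Dh$ be the restriction of $\nabla h+\nabla^2h\,s$ to $\mathcal M$. Newton's equation reads $\mathcal Df=0$, and we will solve it by three corrections to a first guess $f_0$.

Let $Z=z+r(y)Y(y)$. On $\mathcal M$ we have $\nabla r^Ts=-t^2$, and hence

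$$Z=0,\qquad Z's=0,\qquad \omega=0,\qquad \nabla\omega^Ts=1. \tag{9}$$

Set

$$f_0=\tfrac12\big(\|w\|^2+\|z+r(y)Y(y)\|^2+\|y+r(z)Y(z)\|^2\big).$$

At $z=0$, the last square agrees with $\|y\|^2$ to second order. Thus (9) and $y^+=0$ give $\mathcal Df_0=(0,w^+,0,0)$.

The first correction settles the $\xi$ and $w$ components. Let $\alpha=t^{4M}\Lambda^M$ and $f_1=\frac12\alpha\|\xi\|^2-\omega P$, where

$$P=\Lambda^M\Big[\tfrac12t^{4M}(1-\sigma-10M)\|\xi\|^2+t^{3M}\sigma\xi^Tw+(1+t^M)\sum_i\big(\tfrac23w_i^3-t^{2M}w_i\big)\Big].$$

Since $\alpha$ is homogeneous of degree $10M$ in $y$, we have $\nabla\alpha^Ts=-10M\alpha$. By (9), the $\xi$ and $w$ components of $e=\mathcal D(f_0+f_1)$ are

$$\alpha\xi^+-10M\alpha\xi-\nabla_\xi P\qquad\text{and}\qquad w^+-\nabla_wP.$$

Both vanish by (8).

The second correction settles the remaining directions tangent to $\mathcal M$. Let $\partial_1,\partial_2,\partial_3$ be the derivatives on $\mathcal M$ with respect to $t,v_1,v_2$, and let $T_j=\partial_jx$. Take $f_2=\lambda^TZ$, with $\lambda:\mathcal M\to\mathbb R^4$. By (9),

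$$\mathcal Df_2=Z'^T(\lambda+\lambda's)+\sum_i\lambda_i\nabla^2Z_i\,s.$$

The $\xi$ and $w$ components of this vector vanish, because $Z$ does not depend on those variables. Moreover, $Z'T_j=0$ and

$$Z''[s,T_j]=(s^T\nabla^2r\,T_j)Y+(\nabla r^Ts)\,\partial_jY=-\partial_j(t^2Y)=-\partial_jz^+.$$

We therefore set $\lambda_2=0$ and determine $\lambda_1,\lambda_3,\lambda_4$ from

$$\lambda^T\partial_jz^+=e^TT_j\qquad(j=1,2,3). \tag{10}$$

The determinant of (10) is the Jacobian of $(t,v_1,v_2)\mapsto(z_1^+,z_3^+,z_4^+)$. In the coordinates $(t,\theta,\varepsilon)$ on both sides, this map becomes $(t^8\theta^2(\varepsilon+\theta^2),\,2\theta^2-1,\,\varepsilon/2)$. The chain rule gives the determinant $16t^2v_1\Lambda^3$, which divides $\Lambda^4$. Hence (10) is solvable, and $\hat e=e+\mathcal Df_2$ is normal to $\mathcal M$.

The third correction removes $\hat e$. Let $W=\hat e_z^Tz-\hat e_\tau r$, where subscripts denote components. Then $W=0$ and $\nabla W=\hat e$ on $\mathcal M$. By (9), the function

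$$f_3=\tfrac12(\hat e^Ts)\,\omega^2-W\omega$$

satisfies $\mathcal Df_3=-\hat e$. With $E=f_1+f_2+f_3$, we have obtained

$$\mathcal D(f_0+E)=0\qquad\text{and}\qquad E=\tfrac12\alpha\|\xi\|^2\ \text{ on }\mathcal M. \tag{11}$$

We now show that $E$ is a polynomial for large $M$. Let $\mathcal C_c$ be the class of functions $\Lambda^{M-c}p(t^M\xi,w,y,z)$, with $p$ a polynomial. Then $f_1\in\mathcal C_2$. Only the $y$ and $z$ components of $e$ and $\hat e$ are nonzero. Hence $f_2$ and $f_3$ are obtained from $f_1$ by sums and by a fixed number of the following operations:

* restriction to $\mathcal M$;
* multiplication by a polynomial in $(y,z)$ over a fixed power of $\Lambda$;
* differentiation with respect to a component of $y$ or $z$;
* differentiation along $s$.

Each operation raises $c$ by an amount independent of $M$. For the last one, note that $t^M(\xi^+-\xi)=\sigma(w-t^M\xi)$ and $w^+\in\mathcal C_1$. Therefore $E\in\mathcal C_c$ for some $c\ge2$ independent of $M$. We fix $M=6c+13$ and define

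$$f=f_0+E(\xi,w,y,z)+E(\xi,w,z,y). \tag{12}$$

This polynomial is symmetric in $y$ and $z$. Its last term is divisible by $\Lambda(z)$, so its first and second derivatives vanish on $\mathcal M$. Thus $\mathcal Df=0$. Every monomial of $f-\frac12\|\zeta\|^2$ has degree at least eight in $\zeta$, which gives (3) for small $\delta$.

Next consider the points of $\mathcal M$ at which

$$0<t\le t_0,\qquad 0<|\theta|\le1,\qquad 0<\varepsilon\le1,\qquad \xi,\ t^{-M}w\in[-1,1]^d, \tag{13}$$

where $t_0$ is small. There $0<\Lambda\le2t^6$ and $t\le\|y\|\le2t$. We have $\nabla^2_{\xi\xi}f=\alpha I$ by (11). Uniformly on (13), we also have $\nabla^2_{\zeta\zeta}f=I+O(t)$ and $\nabla^2_{\xi\zeta}f=O(\Lambda^{M-c-2})$. Since

$$\Lambda^{2(M-c-2)}/\alpha=\Lambda^{M-2c-4}t^{-4M}=O(t^2),$$

the Schur complement shows that $\nabla^2f$ is positive definite. Hence $x^+$ is the unique minimizer of the model. Furthermore, $s$ is bounded and $\nabla f=(0,0,y,0)+O(t^3)$, so that

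$$f=\tfrac12\|y\|^2+O(t^3),\qquad -\tfrac12\nabla f^Ts=\tfrac12\|y\|^2+O(t^3). \tag{14}$$

The second quantity is the predicted reduction. By (2), the Cauchy step has length $O(t)$.

Finally, let $t_{k+1}=t_k^8\theta_k^2(\varepsilon_k+\theta_k^2)$ and $u_k=t_k(1,t_k,\theta_k,\varepsilon_k)$. Apply Lemma 2 with $\kappa_k=t_k^M$, and put

$$x_k=(\xi_k,t_k^Ma_k,u_k,0)\ \text{ for even }k,\qquad x_k=(\xi_k,t_k^Ma_k,0,u_k)\ \text{ for odd }k.$$

Up to the exchange of $y$ and $z$, these points satisfy (13). By (6), (8), and the symmetry of $f$, each is the Newton point of its predecessor. Since $t_{k+1}\le2t_k^8$, (14) gives $\rho_k=1+O(t_k)$. For $t_0$ small enough, $\rho_k\ge\eta$, and all iterates and Cauchy points are interior to $\Omega$. The limit set is $K\times\{0\}$, which consists of interior global minimizers. □

The number of variables is optimal up to an additive constant.

PROPOSITION 3. *Suppose that a polynomial in $n$ variables has, on a fixed box, a Newton run with limit set $K\times\{0\}$ for every two-point set $K\subset[-1,1]^d$. Then $n\ge2d+1$.*

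*Proof.* Consider the noncritical points at which the Hessian along the minimal face is nonsingular. Let $\Gamma$ be the graph of the map sending each of them to its Newton point along that face. This set is semialgebraic and has dimension at most $n$. Hence $\overline\Gamma\setminus\Gamma$ has dimension at most $n-1$ [6, Prop. 2.8.13].

A run with limit set $\{p,q\}$ passes infinitely often from near $p$ to near $q$. As $p$ is critical, $(p,q)\in\overline\Gamma\setminus\Gamma$. These pairs form a set of dimension $2d$. □

## 3. Smooth and convex objective functions.

If $f$ may depend on $K$ and need only be smooth, no additional variables are required.

THEOREM 4. *Let $K\subseteq\Omega$ be nonempty and compact.*

(i) *$K$ is the limit set of a Newton run for some $C^\infty$ function if and only if $K$ is a nowhere dense subset of the relative interior $G$ of a face of dimension $m\ge1$.*

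(ii) *For such a $K$, the function can be chosen convex if and only if either $m=1$ and $K$ is a single point, or $m\ge2$ and $K$ lies in the boundary of its convex hull, the boundary being taken in $G$.*

We identify $G$ with an open box in $\mathbb R^m$ and begin with a gluing argument.

LEMMA 5. *Let $x_k\in G\setminus K$ be distinct points with limit set $K$. Let $\varphi_k\ge0$ be $C^\infty$ functions on $\mathbb R^m$ such that $\nabla^2\varphi_k(x_k)$ is positive definite and $\varphi_k$ vanishes on $K$ and near each $x_j$ with $j>k$. Then there are numbers $e_k>0$ with $e_{k+1}\le(1-\eta)e_k$, and a $C^\infty$ function $h\ge0$ on an open ball containing $\overline G$, such that $h=0$ on $K$ and $h=e_k\varphi_k$ near $x_k$. If all $\varphi_k$ are convex, so is $h$.*

*Proof.* Choose disjoint closed balls $U_k$ centered at $x_k$, on which $\nabla^2\varphi_k\succeq\lambda_kI$ with $\lambda_k>0$. Let $\chi_k$ be a smooth function with values in $[0,1]$, supported in $U_k$ and equal to one near $x_k$. Set

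$$h=\sum_ke_k\Big(1-\sum_{j<k}\chi_j\Big)\varphi_k. \tag{15}$$

Fix an open ball containing $\overline G$. Choose the $e_k$ successively, with $e_k\le(1-\eta)e_{k-1}$, so that on this ball the $k$th term has $C^{k+2}$ norm at most $2^{-k}\min\{1,e_0\lambda_0,\dots,e_{k-1}\lambda_{k-1}\}$. Then $h$ is smooth and has the required values.

Suppose that the $\varphi_k$ are convex. Outside the balls $U_j$, every term of (15) has a positive semidefinite Hessian. On $U_j$, the terms with $k\le j$ contribute at least $e_j\lambda_jI$, while the Hessians of the others have total norm at most $e_j\lambda_j$. Hence $h$ is convex. □

*Proof of Theorem 4.* We first prove necessity. By Theorem 14, $L$ lies in the set $G$ that contains the iterates. If $L$ had an interior point in $G$, some iterate would lie in $L$ and would be critical.

If $f$ is convex, then $\operatorname{conv}L$ consists of minimizers. The same argument shows that no point of $L$ is interior to $\operatorname{conv}L$. If also $m=1$, let $g_k$ be the derivative along $G$. The predicted reduction is $|g_ks_k|/2$, and the achieved reduction is at most $|g_k|\operatorname{dist}(x_k,L)$. Hence $s_k\to0$, so $L$ is an interval. Being nowhere dense, it is a point.

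For sufficiency, we construct $x_k$ and $\varphi_k$ as in Lemma 5 with three further properties: $\varphi_k(x_k)=1$, the quadratic Taylor model of $\varphi_k$ at $x_k$ attains its minimum value zero at $x_{k+1}$, and its Cauchy point lies in $G$. We then let $f$ be $h$ plus the sum of the slacks in the bounds that define the face. The ratios are $\rho_k=1-e_{k+1}/e_k\ge\eta$, and the points of $K$ are global minimizers with multipliers equal to one. So $\{x_k\}$ is a Newton run.

In case (i), since $K$ is nowhere dense, there are distinct $x_k\in G\setminus K$ with limit set $K$. Let $\varphi_k$ be $\|x-x_{k+1}\|^2/\|x_k-x_{k+1}\|^2$, multiplied by a cutoff function with small support that equals one near $x_k$. The Cauchy point is then $x_{k+1}$.

In case (ii), let $C=\operatorname{conv}K$. Call $(p,n)$ a *supporting pair* if $p\in K$, $\|n\|=1$, and $p$ maximizes $n^Tx$ over $C$. Every $p\in K$ and every unit vector $n$ occur in such a pair. Define the cost of passing from $(p,n)$ to $(p',n')$ as

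$$n^T(p-p')+1-n^Tn'\ \ge0. \tag{16}$$

We claim that, for $m\ge2$, any two supporting pairs are joined by a finite chain of arbitrarily small total cost. By inserting one intermediate pair, we may assume that $n^Tn'\ge0$. For $0\le l\le N$, let $v_l=n+(l/N)(n'-n)$, so that $\|v_l\|\ge1/\sqrt2$. Choose supporting pairs $(q_l,v_l/\|v_l\|)$ with $q_0=p$ and $q_N=p'$. Then

$$0\le v_l^T(q_l-q_{l+1})\le(v_l-v_{l+1})^T(q_l-q_{l+1})=N^{-1}(n'-n)^T(q_{l+1}-q_l).$$

The right side telescopes, and the remaining part of (16) is $O(N^{-2})$ for each link. The total cost is thus $O(1/N)$, as claimed.

Concatenating chains gives supporting pairs $(p_k,n_k)$ such that $\{p_k\}$ has limit set $K$ and the successive costs $c_k$ have an arbitrarily small sum. If $m=1$, we use a constant sequence. Choose $d_k>2c_k$ such that $\delta_k=\sum_{j\ge k}d_j$ satisfies $\delta_0<\min\{1,\operatorname{dist}(C,\partial G)/3\}$, and put

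$$x_k=p_k+\delta_kn_k.$$

Since $\operatorname{dist}(x_k,C)=\delta_k$, these points are distinct, lie in $G\setminus K$, and have limit set $K$. With $s_k=x_{k+1}-x_k$, we have

$$\nu_k:=-n_k^Ts_k=d_k+n_k^T(p_k-p_{k+1})+\delta_{k+1}(1-n_k^Tn_{k+1})\in[d_k,\tfrac32d_k]. \tag{17}$$

Define

$$g_k=2n_k/\nu_k,\qquad H_k=\tfrac12g_kg_k^T+I-s_ks_k^T/\|s_k\|^2.$$

Then $g_k^Ts_k=-2$, $H_k$ is positive definite, and $H_ks_k=-g_k$.

The set $C_k=\{x:\operatorname{dist}(x,C)\le\delta_{k+1}\}$ contains $K$ and all $x_j$ with $j>k$. On it, $n_k^T(x_k-x)\ge d_k$, so (17) gives $1+g_k^T(x-x_k)\le-\frac13$. Let $\Phi$ be the convolution of $\max\{\cdot,0\}$ with an even mollifier supported in $[-\frac16,\frac16]$, and set

$$\varphi_k(x)=\Phi\Big(1+g_k^T(x-x_k)+\kappa\sqrt{\kappa^2+(x-x_k)^TH_k(x-x_k)}-\kappa^2\Big).$$

This function is smooth, convex, and nonnegative. It vanishes near $C_k$ if $\kappa=\kappa(k)>0$ is small. At $x_k$ its value is $1$, its gradient is $g_k$, and its Hessian is $H_k$. Its model therefore has minimum value zero at $x_{k+1}$. By (2), the Cauchy step has length at most $\nu_k\le\frac32\delta_0$, so it stays in $G$. □

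## 4. Cantor sets in two variables.

The starting points in Theorems 1 and 4 are specially chosen. Cantor limit sets also occur for a set of starting points of positive measure.

THEOREM 6. *There are a polynomial $a>0$ on $\mathbb R$, depending on $\eta$, and an open rectangle $R$ with the following property. For $f(\xi,y)=\frac12a(\xi)y^2$ on $[-5,5]^2$, every point of $R$ starts a Newton run, and for almost every such point $L$ is a Cantor set.*

*Proof.* We use the intermediate value theorem for kneading sequences and the description of the attractor at the limit of period doubling [8], [13], in the following form. Let $q_\lambda$, $\lambda_0\le\lambda\le\lambda_1$, be analytic maps of a compact interval into its interior, continuous in $\lambda$ in the $C^3$ norm. Suppose that each map $q$ satisfies $q''<0$ and $2q'q'''-3(q'')^2<0$, and has an interior maximizer $c$ with $q(c)>c$. Suppose also that its iterates satisfy $q^2(c)>c$ at $\lambda_0$, and $q^2(c)<c$, $q^3(c)<c$ at $\lambda_1$. Then, for some $\lambda$, there are two disjoint Cantor sets, exchanged by $q_\lambda$, whose union is the limit set of almost every orbit starting in $[q^2(c),q(c)]$.

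These hypotheses hold for

$$q_\lambda(\xi)=4-\lambda(\xi-3)^2,\qquad \xi\in J=[1.95,4.05],\qquad \tfrac12\le\lambda\le\tfrac95.$$

They persist for analytic families that are uniformly $C^3$ close to this one.

Now write $b=1/a$. For $y\ne0$, we have $f_{yy}=1/b$, and the Schur complement of this entry in $\nabla^2f$ is $-y^2b''/2b^2$. The Hessian is thus positive definite where $b''<0$. With $\kappa=(b')^2/(bb'')$, direct calculation gives the Newton point and the ratio

$$\xi^+=\xi+\frac{b'}{b''},\qquad y^+=\kappa y,\qquad \rho=\frac{1-\kappa^2b(\xi)/b(\xi^+)}{1-\kappa/2}. \tag{18}$$

The predicted reduction is $(1-\kappa/2)f$.

On $J$, solve $b_\lambda''/b_\lambda'=-1/(\xi+q_\lambda(\xi))$ with $b_\lambda'(3)=1$, and extend $b_\lambda$ evenly to $-J$. Then $b_\lambda''<0$ and $\xi^+=-q_\lambda(\xi)$ on $J$. If $b_\lambda(3)$ is a sufficiently large constant, then

$$b_\lambda>0,\qquad 0<|\kappa|<\tfrac12,\qquad \rho>\eta \tag{19}$$

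on $J\cup(-J)$ for all $\lambda$.

By the Weierstrass theorem, $1/b_\lambda(\xi)$ can be approximated in $C^5(J\times[\frac12,\frac95])$ by functions $a_\lambda(\xi)=p(\xi^2,\lambda)^2+\epsilon$, with $p$ a polynomial and $\epsilon>0$. For a close approximation, (19) and $b''<0$ persist with $b=1/a_\lambda$, and the maps $\xi\mapsto-\xi^+$ are $C^3$ close to $q_\lambda$. The result quoted above provides a parameter $\lambda$ and an interval. Let $a=a_\lambda$, and let $R$ be the product of the interior of this interval with $(0,\frac14)$.

Starting in $R$, the $\xi_k$ alternate between $J$ and $-J$, while $y_k\ne0$ and $y_k\to0$. By (2), the Cauchy steps have length at most $2|y_k|$, so they stay inside the box. The sequence is therefore a Newton run. For almost every starting point, $\{\xi_{2k}\}$ accumulates exactly on one of the two Cantor sets and $\{-\xi_{2k+1}\}$ on the other. □
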